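# Learning What to Ask: Dimension-Free Coverage in Clustered Preference Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A system that learns from pairwise comparisons can ask each person only a few questions, far too few to cover a $d$-dimensional feature space. Clustering is meant to supply the missing coverage, yet the existing hybrid method pools a user's data only after that user has covered every direction. We show that in a population with $J$ unknown clusters, coverage $\lambda$ in every direction costs about $\lambda\log J$ comparisons per person instead of $\lambda d$. This is optimal up to powers of $\log\lambda$. Our algorithm, SCOUT, learns an adaptive questionnaire in polynomial time from polynomially many users, each interviewed about as briefly as the test user. It needs no gap between clusters and no coverage assumption, and it tolerates diffuse clusters and outliers. For exact clusters, it reaches any inverse-polynomial suboptimality with only a polylogarithmic factor more questions than the best cluster-identification interview designed with the clusters known. Finally, we prove that passively collected logs cannot replace these interviews: they can require exponentially many users, even when every log is much longer.

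## 1. Introduction

Personalized assistants and recommender systems learn what a user wants by asking which of two options is better. Their reward models have hundreds or thousands of features, while one person answers few questions. Any useful guarantee must therefore draw on the rest of the population.

Liu et al. (2026) formalize this difficulty as poor *coverage* and propose two remedies. The first pools the logs of users who appear to share a cluster. The second asks the test user about the least-covered directions of the pooled information matrix. Both remain expensive in high dimension. To pool safely across a cluster gap $\gamma$, their rule needs each user's own information matrix to have minimum eigenvalue of order $d/\gamma^2$, which takes order $d^2/\gamma^2$ comparisons per user. Without pooling, $T$ questions give a new user a minimum eigenvalue of only $O(T/d)$. Work on latent bandits allows shorter sessions, but its bounds require either exponentially many users or sessions of length polynomial in the number of clusters (Kwon et al., 2022). This leaves the following question:

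*If nobody answers enough questions to cover the feature space, can we still learn to question a new user almost as well as someone who knows the whole population?*

We study two ways of obtaining data on the population. In the first, the learner briefly interviews earlier users and may revise its questions from one user to the next. In the second, the logging procedure is fixed in advance. The answer is yes in the first model and no in the second.

**Contributions.** (i) In Section 3 we give a polynomial-time algorithm that attains coverage $\lambda$ with $O(\lambda\log(J\lambda)\log^3\lambda)$ questions (Theorem 3.2). The obstacle is that a noisy interview has exponentially many histories, and the best next question cannot be learned separately for each. We overcome it with *stable cuts*: one-bit summaries of repeated answers that reveal much more about the user than about the noise. They reduce the interview to polynomially many states, each of which can be studied directly.

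(ii) The questionnaire competes with interviews designed from full knowledge of the population (Theorem 3.3 and Corollary 3.4). If such an interview identifies the cluster with $N^\star$ questions, ours attains suboptimality $\varepsilon$ with $N^\star\,\mathrm{polylog}(dJ/\varepsilon)$ questions. Even when identification is impractical, ours comes within $\varepsilon$ of the best $N$-question interview using $(N/\varepsilon)\,\mathrm{polylog}(JN/\varepsilon)$ questions.

(iii) In Section 4 we show that $\Omega(\lambda\log J)$ questions are necessary. We also prove an exponential separation between actively and passively collected populations. Table 1 compares these results with earlier ones.

## 2. Setting

**Notations.** Logarithms are natural unless marked, and $\sigma(x)=1/(1+e^{-x})$. The notation $O(\cdot)$ hides absolute constants, and $\tilde O(\cdot)$ also hides polylogarithmic factors. We write $D_H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$, so that $\mathrm{TV}\le D_H$ and $D_H^2\le \mathrm{KL}$.

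We use the feedback model of Liu et al. (2026). A *question* is a feature difference $z=\phi(x,a)-\phi(x,a')$, for a context $x$ and two actions $a,a'$. The set $\mathcal Z$ of questions is symmetric, and we assume it is compact and spans $\mathbb R^d$. A user has a vector $\theta$ in
$$\Theta=\{\theta:|\theta^\top z|\le2\text{ for all }z\in\mathcal Z\}.$$
This includes the normalization $\|\theta\|_2,\|\phi\|_2\le1$. The user answers $1$ with probability $\sigma(\theta^\top z)$, independently each time a question is asked.

For a policy $\pi$, let $\bar\phi(\pi)=\mathbb E_{x\sim\rho}\,\phi(x,\pi(x))$, where $\rho$ is the context distribution. Let $\pi_\theta$ be a greedy policy for $\theta$, assumed to exist. Then
$$\mathrm{SubOpt}_\theta(\pi)=\theta^\top\big(\bar\phi(\pi_\theta)-\bar\phi(\pi)\big).$$
For positive semidefinite $\Sigma$, put $\|\Sigma\|_{\mathcal Z}=\max_{z\in\mathcal Z}z^\top\Sigma z$. Running times count arithmetic operations and calls to a maximizer of this quadratic form. This is the operation in Equation (12) of Liu et al., and it is an eigenvector computation when $\mathcal Z$ is a ball.

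All users, including the test user, are independent draws from an unknown population $\mu$ on $\Theta$.

**Definition 2.1** (Clustered population). The population is *$(J,s,\eta)$-clustered* if it is a mixture $\mu=\eta\mu_0+\sum_{j=1}^Jw_j\mu_j$, where $\mu_0$ is arbitrary and
$$\sum_{j=1}^J w_j\,\|\mathrm{Cov}(\mu_j)\|_{\mathcal Z}\le s^2 .$$
It has *exact clusters* if $s=\eta=0$. No gap or minimum weight is assumed.

An *interview* $I$ of length $n$ asks one user at most $n$ adaptively chosen questions. Its transcript, including any random seed, has law $P^I_\theta$. A *questionnaire* is an interview with a finite-valued outcome $L$. The outcome is either $\bot$ (unresolved) or a label $\ell$ carrying an estimate $\hat\theta_\ell$.

**Definition 2.2** (Coverage). A questionnaire has *coverage $\lambda$* if every outcome $\ell\ne\bot$ satisfies
$$\max_{z\in\mathcal Z}\ \mathbb E\big[(z^\top(\theta-\hat\theta_\ell))^2\,\big|\,L=\ell\big]\le 1/\lambda .$$

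We use two benchmarks, both of which know $\mu$. First, $\mathrm{OPT}_N$ is the infimum of the expected suboptimality over all interviews of length $N$ followed by a choice of policy. Second, for exact clusters, $N^\star$ is the least length of an interview that names the user's vector with probability at least $2/3$, whichever cluster the user belongs to.

We distinguish two sources of training data.

**Active Population Model:** The learner interviews fresh users one at a time. Each interview may depend on the earlier ones.

**Passive Log Model:** Each earlier user is given an interview fixed in advance, independently of $\mu$. It may adapt to that user's own answers. The learner reads the logs and then interviews the test user.

*Remark 2.3* (Relation to the minimum eigenvalue). In a linear model with information matrix $M$, the mean squared error in direction $z$ is proportional to $z^\top M^{-1}z$. Thus $\lambda$ plays the role of $\lambda_{\min}(M)$. Definition 2.2 averages over the users who share an outcome, and picks the worst direction after the outcome is seen. With bounded features, $T$ questions contribute trace $O(T)$ to $M$. Attaining $\lambda_{\min}(M)\ge\lambda$ from one user's answers therefore takes $\Omega(\lambda d)$ questions.

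## 3. Algorithm with an Actively Interviewed Population

We describe SCOUT (Stable Cuts On Under-covered direcTions) in Section 3.1 and state its guarantees in Section 3.2.

### 3.1. Algorithm Design: SCOUT

The questionnaire is a sequence of binary trees. Each internal node holds a *cut* $(z,n,t)$: ask $z$ a total of $n$ times, and go right if more than $t$ answers equal $1$. Each leaf is either *resolved* or *abandoned*. A resolved leaf ends the interview. All abandoned leaves of a tree lead to the root of the next tree, and those of the last tree give $L=\bot$.

For a node $v$, let $\omega_v$ be the probability that a user from $\mu$ reaches $v$. Let $\nu_v$ be the law of $\theta$ given that event, with mean $\bar\theta_v$ and covariance $\Sigma_v$. Put $V_v=\|\Sigma_v\|_{\mathcal Z}$. If a cut sends user $\theta$ right with probability $q(\theta)$, its *balance* and *flip rate* under a law $\nu$ are
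$$p=\min\{\mathbb E_\nu q,\ 1-\mathbb E_\nu q\},\qquad f=\mathbb E_\nu[2q(1-q)].$$
The flip rate is the probability that two runs of the cut on the same user disagree. Both quantities are therefore observable.

**Algorithm 1** SCOUT

1. **Input** a cluster bound $J$, a target coverage $\lambda\ge2$ and a failure probability $\delta$.
2. **Initialize** $\Lambda=C_0\log^2\lambda$, for a large absolute constant $C_0$, and $\tau=(200J\lambda\Lambda)^{-2}$.
3. Build $\lceil\log_2\lambda\rceil$ trees in order. Start each from its root and process every new node $v$ as follows.
   - `// Mass Test` If the estimate of $\omega_v$ is below $2\tau$, make $v$ an abandoned leaf.
   - `// Least-Covered Direction` Otherwise estimate the mean and covariance by $\hat\theta_v$ and $\hat\Sigma_v$. Find $z$ attaining $\hat V=\|\hat\Sigma_v\|_{\mathcal Z}$. If $\hat V\le1/(2\lambda)$, make $v$ a resolved leaf with estimate $\hat\theta_v$.
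   - `// Stable Cut` Otherwise, for $n=1,2,4,\dots$ and $0\le t<n$, estimate $p$ and $f$ for $(z,n,t)$ under $\nu_v$. Create two children using the first cut that satisfies
$$\hat p\ge n\hat V/\Lambda,\qquad \hat f\le\hat p/2000. \tag{1}$$
4. **Output** the questionnaire. At a resolved leaf $\ell$, recommend $\pi_{\hat\theta_\ell}$. At $\bot$, recommend any policy.

**Sampling at a Node.** Every estimate uses fresh users, who pass through the part of the questionnaire already built. Those who reach $v$ are samples from $\nu_v$, and they receive a few extra questions. Appendix B.2 specifies the accuracies.

**Finding the Least-Covered Direction.** No individual's vector is estimated. Each user contributes a noisy measurement of one first or second moment, using $O(\log(d\lambda))$ extra questions (Lemma C.2). The polynomial dependence on $d$ falls on the number of users.

**Choosing the Cut.** The first condition in (1) makes the cost of a cut proportional to the fraction of users it splits off. This controls the length of the questionnaire. The second condition keeps noise from scattering a cluster over many leaves.

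### 3.2. Theoretical Results for Algorithm 1

The proofs are in Appendix B. The first result says that any direction of large variance admits a cheap stable cut, whether or not the population has a gap in that direction.

**Lemma 3.1** (Existence of stable cuts). *There is an absolute constant $C$ with the following property. If $\mathrm{Var}_\nu(\sigma(\theta^\top z))\ge b>0$, then some cut $(z,n,t)$, with $n$ a power of two and $0\le t<n$, satisfies*
$$f\le p/4000,\qquad n\le C\log^2(4/b)\cdot p/b .$$

**Theorem 3.2** (Dimension-free coverage). *Let $\mu$ be any population on $\Theta$. With probability at least $1-\delta$, Algorithm 1 interviews $\tilde O(d^6J^4\lambda^7)$ users, runs in time polynomial in $d,J,\lambda,\log(1/\delta)$, and returns a questionnaire of length $T$ with the following properties.*

*(a) It has coverage $\lambda$, and*
$$T=O\big(\lambda\log(J\lambda)\log^3\lambda\big).$$
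*No training user answers more than $3T+O(\log(d\lambda))$ questions.*

*(b) If $\mu$ is $(J,s,\eta)$-clustered, then*
$$\mathbb P(L=\bot)\le\max\{1/\lambda,\ 4\eta+2Ts^2\}.$$

*(c) If $\mu$ has exact clusters, then also*
$$T=O\big(N^\star\log(J\lambda)\log^3\lambda\big).$$

The algorithm is not given $s$, $\eta$ or $N^\star$. The next theorem shows that once coverage $\lambda$ is reached, any interview much shorter than $\lambda$ has little left to discover.

**Theorem 3.3** (Comparison with every interview). *On the event of Theorem 3.2, for every $N\ge0$ the recommended policy $\hat\pi$ satisfies*
$$\mathbb E\,\mathrm{SubOpt}_\theta(\hat\pi)\le\min\Big\{\mathrm{OPT}_N+\frac{2N+1}{\lambda},\ \sqrt{\frac d\lambda}\Big\}+2\,\mathbb P(L=\bot). \tag{2}$$
*Moreover, for every resolved leaf $\ell$ and every interview $I$ of length $N$,*
$$\mathbb E\big[\mathrm{TV}(P^I_\theta,P^I_{\hat\theta_\ell})\,\big|\,L=\ell\big]\le\sqrt{N/(8\lambda)}. \tag{3}$$

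By (3), any such follow-up interview can be simulated on $\hat\theta_\ell$ without contacting the user. The same questionnaire thus serves objectives chosen after training.

**Corollary 3.4** (Exact clusters). *Suppose $\mu$ has at most $J$ exact clusters, and let $\varepsilon\in(0,1/2]$. Each of the following holds with probability at least $1-\delta$, using polynomial time and polynomially many users.*

*(i) With $\lambda=4d/\varepsilon^2$, the expected suboptimality is at most $\varepsilon$, and*
$$T=O\big(N^\star\log(dJ/\varepsilon)\log^3(d/\varepsilon)\big).$$

*(ii) For $N\ge1$ and $\lambda=(2N+3)/\varepsilon$, the expected suboptimality is at most $\mathrm{OPT}_N+\varepsilon$, and*
$$T=O\big((N/\varepsilon)\log(JN/\varepsilon)\log^3(N/\varepsilon)\big).$$

Both parts follow by inserting $\mathbb P(L=\bot)\le1/\lambda$ into (2).

*Remark 3.5* (How clustering improves coverage). The bound of Liu et al. (2026) for a user without pooled coverage is $\tilde O(d/\sqrt T)$. For exact clusters and a budget of $T$ questions, the second term in (2) gives $\sqrt{d\log J/T}$, up to powers of $\log T$. Part (i) can be much stronger. If $\mathcal Z$ contains the unit ball and the gap is $\gamma$, a knockout tournament among the clusters gives $N^\star=O(J\log J/\gamma^2)$. For the $J=2^k$ vectors in $\{\pm k^{-1/2}\}^k$, reading each sign gives $N^\star=O(k^2\log k)$. SCOUT adapts to either geometry. Part (i) also gives a cluster of weight $w$ expected suboptimality at most $\varepsilon/w$, so small clusters cost only logarithmically more questions.

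*Remark 3.6* (Non-identical users). If $0<s\le\sqrt N/2$, taking $\lambda=\sqrt N/s$ gives expected suboptimality $\mathrm{OPT}_N+\tilde O(s\sqrt N)+O(\eta)$. No power of $d$ or $J$ multiplies these errors. Moreover, $s$ measures spread in a single direction. With $\|\phi\|_2\le1$, an isotropic cluster of radius $\zeta$ has $s\le2\zeta/\sqrt d$.

## 4. Limits of Short Questionnaires and Passive Logs

Both lower bounds use one context, with $\phi(x,a)=a$ ranging over the Euclidean unit ball. Hence $\mathcal Z$ is the ball of radius $2$. All preference vectors lie in the unit ball.

### 4.1. Number of Questions

**Theorem 4.1.** *Let $J\ge2$, $k=\lfloor\log_2J\rfloor$, $d\ge k$ and $\lambda\ge4k$. There is a population with at most $J$ exact clusters for which every questionnaire with coverage $\lambda$ and $\mathbb P(L=\bot)\le1/8$ has length greater than $\lambda k/16$. This holds even when the population is known.*

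So the length in Theorem 3.2(a) is optimal up to powers of $\log\lambda$.

### 4.2. Number of Passively Logged Users

**Theorem 4.2.** *Fix an integer $r\ge5$. For each integer $K\ge4$ there is a family of populations in dimension $d=O(rK^{3r})$. Each has at most $K^{2r}$ exact clusters, gap at least $1/(2\sqrt rK^2)$, and $N^\star=O(K^4r^2\log r)$.*

*Suppose a learner in the passive log model receives at most $2^K/(72r)$ logs, each of length at most $K^r$, and asks the test user at most $K^r/8$ adaptive questions. Then its expected suboptimality is at least $1/15$ on some population in the family.*

On the same family, for fixed $r$, SCOUT attains suboptimality $\varepsilon$ with $\mathrm{poly}(K/\varepsilon)$ users who each answer $\tilde O(K^4)$ questions. The passive learner fails despite longer sessions and unlimited computation. In general, then, active augmentation has to reach the earlier users as well as the test user.

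## 5. Conclusion

In a clustered population, the per-person cost of coverage is governed by the logarithm of the number of clusters. A questionnaire attaining this cost can be learned efficiently from short interviews, provided the questions change as the population is explored. We have not optimized the polynomial number of users, and we have not tested the method experimentally. The analysis also relies on independent answers to repeated questions. It remains open whether the factor $1/\varepsilon$ in Corollary 3.4(ii) can be removed in polynomial time.

## Appendix

Appendix A discusses earlier work and the ideas we borrow. Appendix B proves the stated results, using two lemmas from Appendix C.

## A. Related Works and Comparisons of Main Results

**Heterogeneous Preference Learning.** Clustering of bandits (Gentile et al., 2014) and its offline preference version (Liu et al., 2026) compare per-user estimates, so they need each user to cover the feature space. For separated mixtures of linear regressions with isotropic features, Kong et al. (2020) reduce the requirement to about $\sqrt J$ samples from some users. Our session length adapts to $N^\star$, for an arbitrary question set.

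**Latent Bandits and Learned Interviews.** The closest theoretical work is Kwon et al. (2022), who learn a near-optimal $N$-step policy for a mixture of $J$ bandits with $A$ arms. Their sessions have length exactly $N$, whereas ours are longer by the factor in Corollary 3.4(ii). In exchange, we use polynomially many users, need no planning oracle, and allow infinitely many questions and diffuse clusters. Mutti et al. (2025) build decision trees for collections of bandits under separation. Golbandi et al. (2011) learn interview trees empirically, and Bose et al. (2026) learn to ask questions from complete user profiles.

*Table 1. Summary of results. The rows for SCOUT assume exact clusters.*

| Method | Condition | Questions per earlier user | Users | Guarantee |
|---|---|---|---|---|
| Liu et al. (2026) | gap $\gamma$ | order $d^2/\gamma^2$ to be pooled | any | $\tilde O\big(\sqrt{d/(\lambda_{\min}+T/d^*)}\big)$ |
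| Kwon et al. (2022) | $A$ arms | $N$ | $\mathrm{poly}(A)+\mathrm{poly}(J,N)^{\min(J,N)}$ | near-optimal $N$-step policy |
| Kwon et al. (2022) | $A$ arms, gap $\gamma$ | $\tilde O(J^2/\gamma^2)$ | polynomial | near-optimal policy |
| Corollary 3.4(i) | none | $\tilde O(N^\star)$ | polynomial | suboptimality $\varepsilon$ |
| Corollary 3.4(ii) | none | $\tilde O(N/\varepsilon)$ | polynomial | $\mathrm{OPT}_N+\varepsilon$ |

In the first row, $\lambda_{\min}$ is the pooled minimum eigenvalue and $d^*\le d$ counts the poorly covered directions.

**Techniques.** For a known prior, querying the direction of largest posterior variance appears in info-greedy sensing (Braun et al., 2015). The principle that conditioning reduces covariance at a cost in entropy underlies correlation rounding and measure decomposition (Raghavendra & Tan, 2012; Eldan, 2020). Recursive splitting along high-variance directions is used in multi-filtering (Diakonikolas et al., 2020), where the points are fully observed. Stable cuts let us carry out such a decomposition when the prior is unknown and each point is seen through only a few noisy bits.

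The pair-counting potential in Theorem 3.2(c) follows Golovin et al. (2010). Lemma C.1 uses the change of measure from bandit lower bounds (Auer et al., 2002). Theorem 4.1 applies Assouad's method as in Arias-Castro et al. (2013). Theorem 4.2 matches moments along hidden directions, as in Diakonikolas et al. (2017).

## B. Detailed Proofs

### B.1. Proof of Lemma 3.1

Let $X=\sigma(\theta^\top z)$, and let $x_0$ be a median of $X$. Then $\mathbb E(X-x_0)^2\ge b$. Replacing $X$ by $1-X$ maps cuts to cuts with the two sides exchanged. We may therefore assume $\mathbb E(X-x_0)_+^2\ge b/2$.

For $y\in(0,1]$, put $G(y)=\mathbb P(X\ge x_0+y)\le1/2$. The function $y^2G(y)$ is upper semicontinuous and tends to $0$ at $0$. It attains its maximum $W$ at some $r$. Write $g=G(r)$. Splitting the integral at $\sqrt b/2$ gives
$$\frac b2\le\int_0^12yG(y)\,dy\le\frac b8+W\log\frac4b .$$
Consequently,
$$g\ge r^2g=W\ge\frac{b}{3\log(4/b)}. \tag{4}$$

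Let $\beta=1/56000$. By maximality,
$$G((1-2\beta)r)\le g/(1-2\beta)^2\le(1+5\beta)g.$$
So the open window $\big(x_0+(1-2\beta)r,\ x_0+r\big)$ has probability at most $5\beta g$. Let $x_1\in(0,1)$ be its midpoint. Choose $n$ to be the least power of two that is at least $\log(1/(\beta g))/(2\beta^2r^2)$, and set $t=\lfloor nx_1\rfloor$.

If $X$ is outside the window, then $|X-x_1|\ge\beta r$. By Hoeffding's inequality, the cut then differs from $\mathbf 1\{X>x_1\}$ with probability at most $\beta g$. Hence $f\le5\beta g+2\beta g=7\beta g$.

The cut goes right with probability at least $g(1-\beta g)\ge g/2$. It goes left with probability at least $(1-\beta g)/2\ge g/2$. Thus $p\ge g/2$, and $f\le14\beta p=p/4000$. Finally, (4) gives
$$n\le\frac{\log(1/(\beta g))}{\beta^2}\cdot\frac gW=O\big(\log^2(4/b)\cdot p/b\big).\qquad\square$$

### B.2. Proof of Theorem 3.2

**Step 1: the good event.** Put $p_0=1/(2\lambda\Lambda)$. We require the following of the estimates.

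- The mass test abandons $v$ if $\omega_v<\tau$, and does not abandon it if $\omega_v\ge3\tau$. By Chernoff's bound, $\tilde O(1/\tau)$ users suffice.
- The moment estimates satisfy Lemma C.2. This takes $\tilde O(d^6\lambda^2)$ samples from $\nu_v$.
- Each $\hat p$ and $\hat f$ has error at most $p_0/16000$. For each $n$, we ask $z$ in two blocks of $n$ questions. By Hoeffding's inequality, $\tilde O(\lambda^2)$ samples from $\nu_v$ suffice for all thresholds $t$.

Suppose the estimates made so far meet these requirements. At a resolved leaf,
$$V_v\le\frac5{8\lambda},\qquad \max_{z\in\mathcal Z}|z^\top(\hat\theta_v-\bar\theta_v)|\le\frac1{8\lambda}. \tag{5}$$

At a node that reaches the cut search, $\hat V>1/(2\lambda)$. Hence $3/(8\lambda)\le V_v\le\frac54\hat V$, and the chosen direction has $\mathrm{Var}_{\nu_v}(\theta^\top z)\ge\frac34\hat V$. Since $\sigma'\ge1/10$ on $[-2,2]$, Lemma 3.1 applies with $b=\hat V/200\ge1/(400\lambda)$.

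For $C_0$ large enough, the lemma gives a cut with $p\ge2n\hat V/\Lambda\ge2p_0$ and $f\le p/4000$. Its estimates satisfy $\hat p\ge0.99p$ and $\hat f\le9p/32000$, so it passes (1). The search therefore stops with $n\le\lambda\Lambda$.

Conversely, a cut that passes (1) has $\hat p\ge p_0$. It follows that $p\ge0.99\hat p$ and $f\le9\hat p/16000$. Every internal node therefore satisfies
$$f_v\le\frac{p_v}{1000},\qquad n_v\le\frac{2\Lambda p_v}{V_v}\le6\lambda\Lambda p_v,\qquad \omega_v\ge\tau. \tag{6}$$

Since $n_v\ge1$, we have $p_v\ge1/(6\lambda\Lambda)$. Every non-root node thus has mass at least $\tau/(6\lambda\Lambda)$. At all times, each tree has at most
$$B=6\lambda\Lambda/\tau$$
leaves, so the total number of nodes is $\tilde O(J^2\lambda^3)$.

This bounds the number of estimates up to and including the first failure. Each estimate uses fresh users, so a union bound makes all of them valid with probability at least $1-\delta/2$. Samples from $\nu_v$ are needed only when $\omega_v\ge\tau$. By Chernoff's bound, except with probability $\delta/2$, collecting them takes $\tilde O(d^6\lambda^2/\tau)$ users per node. The total is $\tilde O(d^6J^4\lambda^7)$, and the running time is polynomial.

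From now on, the questionnaire is fixed and satisfies (5) and (6).

**Step 2: proof of (a).** By (5), the conditional mean squared error in any direction is at most $5/(8\lambda)+1/(8\lambda)^2\le1/\lambda$.

Let $v_1,\dots,v_k$ be the internal nodes on a path in one tree. We have $\omega_{v_{i+1}}\le(1-p_{v_i})\omega_{v_i}$ and $\omega_{v_k}\ge\tau$. Hence $\sum_ip_{v_i}\le\log(1/\tau)+1$. By (6), the path asks at most $6\lambda\Lambda(\log(1/\tau)+1)$ questions. Summing over the trees bounds $T$.

A training user answers at most $T$ questions on the way to a node $v$. The extra questions there number at most $2n_v\le2T$ in the cut search, and $O(\log(d\lambda))$ in moment estimation.

**Step 3: stable cuts create little noise entropy.** Fix one tree, and condition on reaching its root. Let $\ell$ be the leaf reached in this tree. Write $P_\theta(\ell)$ for its law given $\theta$, and $P(v)$ for the conditional probability of visiting $v$. Let $h$ be the binary entropy function. The chain rule gives
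$$H(\ell)=\sum_vP(v)\,h(p_v),\qquad H(\ell\mid\theta)=\sum_vP(v)\,\mathbb E_{\nu_v}h(q_v(\theta)),$$
where the sums run over internal nodes.

Put $\alpha=1/1000$. Since $\min\{q,1-q\}\le2q(1-q)$, concavity of $h$ and (6) give $\mathbb E_{\nu_v}h(q_v)\le h(\alpha p_v)$. For $p\le1/2$,
$$h(\alpha p)\le\alpha p\log\frac e{\alpha p}\le\alpha\log_2(2e/\alpha)\cdot p\log\frac1p\le\frac{h(p)}{64}.$$
Therefore
$$\mathbb E\log\frac1{P_\theta(\ell)}=H(\ell\mid\theta)\le\frac{H(\ell)}{64}\le\frac{\log B}{64}. \tag{7}$$

**Step 4: proof of (b).** Let $u$ be the mass of the root, and suppose $u\ge\max\{1/\lambda,\ 4\eta+2Ts^2\}$. We show that this tree abandons at most half of the users who enter it.

Let $j$ be the user's mixture component. For $j\ge1$, let $c_j$ be the mean of $\mu_j$, and define the leaf distribution $Q=\frac1J\sum_{j=1}^JP_{c_j}$. Conditioning on the root multiplies the law of $(j,\theta)$ by a density of at most $1/u$. Consider four bad events.

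1. $P_\theta(\ell)<B^{-1/4}$. By (7) and Markov's inequality, this has probability at most $1/16$.
2. $P(\ell)<Q(\ell)/16$. Summing $P(\ell)$ over such leaves bounds the probability by $1/16$.
3. $j=0$. This has probability at most $\eta/u$.
4. $j\ge1$ and $P_{c_j}(\ell)<P_\theta(\ell)/4$. On such leaves, $P_\theta(\ell)\le4\big(\sqrt{P_\theta(\ell)}-\sqrt{P_{c_j}(\ell)}\big)^2$. By Lemma C.1 and data processing, the probability is at most
$$\frac4u\sum_{j\ge1} w_j\,\mathbb E_{\theta\sim\mu_j}D_H^2(P_\theta,P_{c_j})\le\frac{Ts^2}{2u}.$$

The four probabilities sum to at most $1/8+1/4<1/2$.

Put $R=200J\lambda\Lambda$, so that $\tau=R^{-2}$ and $B\le R^3$. Outside the bad events,
$$\omega_\ell=uP(\ell)\ge\frac{P_\theta(\ell)}{64J\lambda}\ge\frac3R\cdot R^{-3/4}\ge3\tau .$$
Such a leaf is not abandoned. The unresolved mass never increases, and it halves in each tree as long as it exceeds the stated bound. There are $\lceil\log_2\lambda\rceil$ trees, so (b) follows.

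**Step 5: proof of (c).** Merge any clusters with equal vectors. Let $\psi_v$ be the probability that independent draws $\theta,\theta'\sim\nu_v$ are different.

Let $I$ be an interview attaining $N^\star$. Its transcript laws for two different clusters are at total variation distance at least $1/3$, so their squared Hellinger distance is at least $1/9$. The triangle inequality and Lemma C.1 give
$$\frac{\psi_v}9\le\mathbb E\,D_H^2(P^I_\theta,P^I_{\theta'})\le4\,\mathbb E\,D_H^2(P^I_\theta,P^I_{\bar\theta_v})\le\frac{N^\star V_v}2. \tag{8}$$

At an internal node, two independent users take different branches with probability $2p_v(1-p_v)\ge p_v$. The probability that they do so and belong to the same cluster is
$$\sum_\theta\nu_v(\theta)^2\,2q_v(\theta)(1-q_v(\theta))\le f_v.$$
By (6), they belong to different clusters and take different branches with probability at least $p_v/2$. In particular, $\psi_v\ge p_v/2$.

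Define $\Psi_v=\omega_v^2\psi_v$. This is the probability that two independent users both reach $v$ and belong to different clusters. Each child $v'$ of $v$ satisfies
$$\Psi_{v'}\le\Psi_v\Big(1-\frac{p_v}{2\psi_v}\Big).$$
Every internal node also has $\Psi_v\ge\tau^2p_v/2\ge\tau^3$. Along a path in one tree, it follows that
$$\sum_i\frac{p_{v_i}}{\psi_{v_i}}\le6\log(1/\tau)+2,$$
where the final $2$ accounts for the last internal node. By (6) and (8), $n_v\le9\Lambda N^\star p_v/\psi_v$. Summing along the path and over the trees proves (c). $\square$

### B.3. Proof of Theorem 3.3

Equation (3) follows from Lemma C.1 with $c=\hat\theta_\ell$, together with $\mathrm{TV}\le D_H$ and Jensen's inequality.

For (2), note that any difference $\bar\phi(\pi)-\bar\phi(\pi')$ lies in the convex hull of $\mathcal Z$. Two policies therefore differ in value by at most $2$, which accounts for the term $2\,\mathbb P(L=\bot)$. It remains to treat a resolved leaf $\ell$. Write $\nu=\nu_\ell$, $\bar\theta=\bar\theta_\ell$ and $\hat\theta=\hat\theta_\ell$.

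**The first bound.** Take any interview $I$ of length $N$, with transcript $Y$ and recommendation $\pi^Y$. Run it on the same user with independent answers. Given $L=\ell$, the pair $(\theta,Y)$ has law $P=\nu(d\theta)P^I_\theta(dY)$. Let $Q=\nu\otimes P^I_{\bar\theta}$. By Lemma C.1, $D_H^2(P,Q)\le N/(8\lambda)$.

Put
$$y(Y)=\bar\phi(\pi^Y)-\bar\phi(\pi_{\bar\theta}),\qquad g(\theta,Y)=(\theta-\bar\theta)^\top y(Y).$$
Since $\bar\theta^\top y\le0$, the competitor's expected advantage over $\pi_{\bar\theta}$ is at most $\mathbb E_Pg$. We have $|g|\le4$. Under $Q$, the variables $\theta$ and $Y$ are independent, so $\mathbb E_Qg=0$ and $\mathbb E_Qg^2\le V_\ell\le1/\lambda$. Thus
$$\begin{aligned}\mathbb E_Pg&=\int g\,(\sqrt{dP}-\sqrt{dQ})^2+2\int g\sqrt{dQ}\,(\sqrt{dP}-\sqrt{dQ})\\&\le\frac N{2\lambda}+\frac{\sqrt{N/2}}\lambda\le\frac{2N}\lambda,\end{aligned}$$
by the Cauchy–Schwarz inequality.

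By (5), using $\pi_{\hat\theta}$ instead of $\pi_{\bar\theta}$ loses at most $\max_z z^\top(\bar\theta-\hat\theta)\le1/\lambda$ in conditional expectation. Averaging over leaves and taking the infimum over competitors gives the first bound.

**The second bound.** The Kiefer–Wolfowitz theorem provides a distribution on $\mathcal Z$ whose second moment matrix $A$ satisfies $z^\top A^{-1}z\le d$ for all $z\in\mathcal Z$. Hence
$$\mathrm{SubOpt}_\theta(\pi_{\hat\theta})\le\max_{z\in\mathcal Z}z^\top(\theta-\hat\theta)\le\sqrt{d\,(\theta-\hat\theta)^\top A(\theta-\hat\theta)}.$$
Coverage $\lambda$ bounds the conditional mean of the quadratic form by $1/\lambda$. Jensen's inequality finishes the proof. $\square$

### B.4. Proof of Theorem 4.1

Let $b=2/\sqrt\lambda$. Take $\theta$ uniform on $\{\pm b\}^k$, padded with zeros, so that $\|\theta\|_2\le1$. Suppose a questionnaire has length $T\le\lambda k/16$.

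Let $\theta^{(i)}$ be $\theta$ with its $i$th sign flipped. The chain rule in (9) below gives
$$\sum_{i\le k}\mathrm{KL}(P_\theta\|P_{\theta^{(i)}})\le\frac{b^2}2\,\mathbb E_\theta\sum_t\|z_t\|_2^2\le2b^2T\le\frac k2.$$
By Pinsker's and Jensen's inequalities, the average over $i$ of $\mathrm{TV}(P_\theta,P_{\theta^{(i)}})$ is at most $1/2$. Every estimator therefore gets a uniformly chosen sign wrong with probability at least $1/4$. Its mean squared error per coordinate is at least $b^2/4$.

Now use $\hat\theta_L$ on resolved outcomes and $0$ on $\bot$. Coverage in the directions $2e_i$ bounds this error by
$$\frac1{4\lambda}+\frac{b^2}8=\frac{3b^2}{16}<\frac{b^2}4,$$
a contradiction. $\square$

### B.5. Proof of Theorem 4.2

**The family.** Put $m=K^r$, $D=200m^3$ and $d=rD+m$. Split the coordinates into $r$ blocks of size $D$ and one last block indexed by $\mathbb Z_K^r$. Choose independent uniform vectors $u_i\in\{\pm D^{-1/2}\}^D$, one in each of the first $r$ blocks. Choose an independent uniform shift $b\in\mathbb Z_K^r$.

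To draw a user from $\mu_{u,b}$, take independent $k_1,\dots,k_r$, each a sum of $K$ independent uniform digits from $\{0,\dots,K-1\}$. Set
$$\theta=c+\tfrac12e_x,\qquad c=\frac1{2\sqrt r}\sum_{i=1}^r\frac{k_i}{K^2}\,u_i,\qquad x=k+b \pmod K .$$
Then $\|c\|_2\le1/2$, and the stated bounds on the number of clusters and the gap hold.

For the question $2u_i$, different values of $k_i$ give answer probabilities at least $1/(10\sqrt rK^2)$ apart. Repeating it $O(rK^4\log r)$ times recovers $k_i$ with error probability at most $1/(3r)$. This gives the bound on $N^\star$.

**The logs hide the shift.** Let $\mu_{u,*}$ be the same population, except that $x$ is uniform and independent of $k$. We claim that, for any fixed interview of length at most $m$, the log distributions under $\mu_{u,b}$ and $\mu_{u,*}$ have total variation distance at most $9r2^{-K}$, on average over $u$.

Under both populations, $x$ is uniform and the $k_i$ are independent given $x$. The only difference is whether each $k_i$ is conditioned on its residue modulo $K$. Under that conditioning, any $K-1$ of its digits remain independent and uniform. Hence the two laws of $k_i$ have the same moments up to order $K-1$.

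Change these laws one index $i$ at a time. By convexity of total variation, we may fix $x$, the interview's seed, and all $k_{i'},u_{i'}$ with $i'\ne i$. Then
$$\theta=\theta_0+\frac{a\,u_i}{2\sqrt r},\qquad a=k_i/K^2\in[0,1],$$
where $\theta_0$ does not depend on $u_i$. Code answers as $y_t\in\{\pm1\}$. A transcript $Y$ determines its questions $z_t$, and it has probability
$$F_Y(a)=\prod_t\sigma(y_tz_t^\top\theta).$$
The values $F_Y(0)$ sum to $1$ and do not depend on $u_i$.

Call $u_i$ *good for $Y$* if $|u_i^\top z_t|\le1/(2m)$ for all $t$. In that case, for complex $|a|\le2$, each argument of $\sigma$ moves by some $\xi$ with $|\xi|\le1/(2m)$. We have
$$\sigma(w+\xi)=\frac{\sigma(w)}{1+\sigma(-w)(e^{-\xi}-1)},\qquad |e^{-\xi}-1|\le\frac1m.$$
So $F_Y$ is analytic on this disc, and $|F_Y(a)|\le(1-1/m)^{-m}F_Y(0)\le4F_Y(0)$.

By Cauchy's estimates, the Taylor polynomial of degree $K-1$ approximates $F_Y$ on $[0,1]$ within $8\cdot2^{-K}F_Y(0)$. That polynomial has the same mean under the two laws of $a$. The two means of $F_Y$ therefore differ by at most $16\cdot2^{-K}F_Y(0)$.

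By Hoeffding's inequality, $u_i$ fails to be good for a fixed $Y$ with probability at most
$$2m\exp\big(-D/(32m^2)\big)\le2me^{-6m}.$$
Since $\log\sigma$ is $1$-Lipschitz, we always have $0\le F_Y(a)\le e^mF_Y(0)$ on $[0,1]$. This case contributes at most $2me^{-5m}F_Y(0)\le2^{-K}F_Y(0)$ in expectation. Summing over $Y$, halving, and summing over $i$ proves the claim.

**The test user.** There are at most $2^K/(72r)$ logs. By the claim, drawing all of them from $\mu_{u,*}$ changes the law of the whole experiment by at most $1/8$ in total variation. The test user is still drawn from $\mu_{u,b}$.

In the modified experiment, the logs do not depend on $b$. The test user's $x$ is therefore uniform and independent of $u$, the logs and $c$. Condition on those variables. For every question,
$$\mathbb E_x(z^\top e_x/2)^2\le1/m.$$
By Lemma C.1, answering the learner's at most $m/8$ questions according to $c$ instead of $\theta$ changes the law by at most another $1/8$.

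After both changes, the recommended unit-ball action $\hat a$ is independent of $x$. At most $100$ of its coordinates exceed $1/10$. In the original experiment, it follows that
$$\mathbb P(\hat a_x>1/10)\le\frac18+\frac18+\frac{100}m<\frac12,$$
because $m\ge4^5$. Whenever $\hat a_x\le1/10$, the suboptimality is
$$\|\theta\|_2-\theta^\top\hat a\ge\sqrt{\|c\|_2^2+\tfrac14}-\|c\|_2-\frac1{20}\ge\frac{\sqrt2-1}2-\frac1{20}>\frac2{15}.$$
The expected suboptimality, averaged over $(u,b)$, is thus at least $1/15$. Some member of the family attains this bound. $\square$

## C. Technical Lemmas

**Lemma C.1** (Small variance limits every interview). *Let $\nu$ be a distribution and $c\in\mathbb R^d$. Suppose $\mathbb E_\nu(z^\top(\theta-c))^2\le V$ for every $z\in\mathcal Z$. Then every interview $I$ of length $n$ satisfies*
$$\mathbb E_{\theta\sim\nu}\,D_H^2(P^I_\theta,P^I_c)\le nV/8 .$$

*Proof.* Since $\sigma'\le1/4$, the KL divergence between Bernoulli laws with logits $a$ and $a'$ is at most $(a-a')^2/8$. The chain rule gives
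$$\mathrm{KL}(P_c^I\|P_\theta^I)\le\frac18\,\mathbb E_{P_c^I}\sum_t\big(z_t^\top(\theta-c)\big)^2. \tag{9}$$
The questions on the right are generated under $P^I_c$, so their law does not depend on $\theta$. Average over $\theta\sim\nu$ and use $D_H^2\le\mathrm{KL}$. $\square$

**Lemma C.2** (Moments from short interviews). *Let $\nu$ be a distribution on $\Theta$ with mean $\bar\theta$ and covariance $\Sigma$. Using $\tilde O(d^6\lambda^2)$ users from $\nu$, each answering $O(\log(d\lambda))$ questions, one can compute $\hat\theta$ and $\hat\Sigma\succeq0$ in polynomial time such that, with probability at least $1-\delta'$,*
$$|z^\top(\hat\theta-\bar\theta)|\le\frac1{8\lambda},\qquad|z^\top(\hat\Sigma-\Sigma)z|\le\frac1{8\lambda}\qquad\text{for all }z\in\mathcal Z.$$
*The dependence on $1/\delta'$ is logarithmic.*

*Proof.* Awerbuch and Kleinberg (2008) show that, for a compact spanning set $\mathcal Z$, polynomially many linear optimizations produce a basis $z_1,\dots,z_d\in\mathcal Z$ in which every $z\in\mathcal Z$ has coefficients in $[-2,2]$. Since $\mathcal Z$ is symmetric, linear optimization is the rank-one case of our quadratic maximization. Work in the coordinates $x_i=\theta^\top z_i\in[-2,2]$. Each $\theta^\top z$ then equals $c^\top x$ for some $c$ with $\|c\|_\infty\le2$.

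To measure $x_i$, ask $z_i$ a total of $R$ times. Let $S\in\{\pm1\}$ encode the first answer, and let $M\le R$ be the length of the initial run of equal answers. Put
$$\xi_i=S\sum_{k=1}^M\frac1k .$$
With $q=\sigma(x_i)\in[0.11,0.89]$,
$$\mathbb E[\xi_i\mid\theta]=\sum_{k=1}^R\frac{q^k-(1-q)^k}k .$$
The infinite series equals $\log(q/(1-q))=x_i$. So the bias is at most $10\cdot0.89^R$, while $|\xi_i|\le R$. The product of two independent measurements on the same user estimates $x_ix_j$ with bias $O(0.89^R)$, including when $i=j$.

Let $\varepsilon_0=1/(400d^2\lambda)$, and take $R=O(\log(d\lambda))$ large enough that all biases are below $\varepsilon_0/2$. By Hoeffding's inequality, $\tilde O(\varepsilon_0^{-2})$ users per entry estimate every $\mathbb Ex_i$ and $\mathbb Ex_ix_j$ within $\varepsilon_0$. The error of the mean in any direction $z\in\mathcal Z$ is then at most $2d\varepsilon_0\le1/(8\lambda)$.

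The resulting symmetric covariance estimate has entrywise error at most $6\varepsilon_0$, and hence operator-norm error at most $6d\varepsilon_0$. Adding $6d\varepsilon_0$ times the identity makes it positive semidefinite, with error at most $12d\varepsilon_0$. Since $\|c\|_2^2\le4d$, each quadratic form has error at most $48d^2\varepsilon_0\le1/(8\lambda)$. Changing back to the original coordinates completes the proof. $\square$
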